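# CERTIFIED UNLEARNING AS A CONCENTRATION TOOL: HIGH-PROBABILITY GENERALIZATION WITHOUT PRIVACY OR A SHARED SEED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner with a stable certified unlearner, or *privacy wrapper*, is known to have a small expected generalization gap. That expectation is signed, and it can vanish while typical released models have a large gap. We determine, up to logarithms, what a wrapper guarantees for the released model. For bounded $L$-Lipschitz losses on a Euclidean space of any dimension, an $(\epsilon,\delta)$ certificate for single deletions and unlearning stability $\Delta$ give, with probability $1-\rho$, a gap of order
$$\epsilon+\sqrt{\delta/\rho}+\sqrt{\ln(1/\rho)/n}+L\Delta\ln(1/\rho)\ln^3 n .$$
This joins the transfer theorem of differential privacy with the near-optimal tail bound for stable algorithms. The learner need not be private, and it need not be stable for any fixed random seed. The result is new even for Wasserstein-stable learners, where $\epsilon=\delta=0$.

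The geometry matters. For general norms the optimal dependence is $\sqrt{L\Delta}$, even with exact unlearning and linear losses. The Euclidean proof identifies the squared gap with an area swept out along loops of record replacements. It then constructs nested random loops along which that area accumulates while every Hilbert-valued quantity only diffuses.

## 1 INTRODUCTION

Two properties of an algorithm are widely used to prove that the model it releases generalizes. Differential privacy gives a gap of about $\epsilon+n^{-1/2}$ with high probability (Dwork et al., 2015a; Bassily et al., 2016). Uniform stability $\gamma$ gives about $\gamma+n^{-1/2}$ (Feldman & Vondrák, 2019; Bousquet et al., 2020). For a randomized learner, the second theory requires one random seed that keeps the outputs close on all neighboring datasets at once.

Anonymous (2027) proposed a condition that needs neither property. It asks for a deletion procedure whose output is indistinguishable from retraining and depends little, in Wasserstein distance, on which record was deleted. Their Conversion Theorem turns this condition into a bound on the *expected* gap. A user, however, receives one model, and positive and negative gaps cancel in the expectation.

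**Question.** Does a privacy wrapper make the released model generalize, with the rate and confidence that privacy and uniform stability provide?

The obstacle is that a wrapper couples only two datasets at a time. Suppose that we replace record $i$, replace record $j$, restore $i$, and restore $j$, following the given couplings. The dataset returns to its start, but the model need not. The known near-optimal stability proofs treat the model as a function of the dataset and a seed, so they cannot allow this.

We show that the answer is yes in Euclidean space and no in general. The contributions are these.

1. Theorem 1 gives a dimension-free exponential tail bound for every Euclidean wrapper. It is linear in $\epsilon$ and $L\Delta$, and assumes neither convexity nor smoothness.
2. Theorem 2 bounds the second moment under $\mathcal W_2$ stability alone. It also covers vector-valued quantities such as gradients.
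3. Theorem 3 shows that the optimal dependence for general metrics is $\sqrt{L\Delta}$. At $L\Delta=n^{-1/2}$, the gap is $\tilde O(n^{-1/2})$ in $\ell_2$ and can be $\Omega(n^{-1/4})$ in $\ell_\infty$.
4. Proposition 1 shows that passing to a shared seed can cost a factor $\sqrt n$ in stability, even in Euclidean space. Thus Theorem 1 cannot be obtained by choosing a better seed.

## 2 PRELIMINARIES

Appendix A discusses related work and borrowed ideas. Appendices B–E contain the proofs.

### 2.1 Notations

The model space $\Theta$ is a complete separable metric space. We call it *Euclidean* if it is a closed subset of $\mathbb R^d$ with the $\ell_2$ distance. The loss $\mathcal L:\Theta\times\mathcal Z\to[0,1]$ is measurable and $L$-Lipschitz in $\theta$. The dataset $\mathcal D=(z_1,\dots,z_n)$ is i.i.d., with $n\ge2$. The population and empirical risks are $R$ and $R_{\mathcal D}$. A randomized learner releases $\theta\sim\mathcal A(\mathcal D)$, and
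$$\mathrm{gen}:=R(\theta)-R_{\mathcal D}(\theta).$$
Probabilities are over both the data and the learner. Throughout,
$$\epsilon\in[0,1],\qquad \rho\in(0,\tfrac12],\qquad \Lambda:=\ln(1/\rho),\qquad m:=\lceil\log_2n\rceil .$$
The symbol $\lesssim$ hides absolute constants only. We write $\mu\approx_{\epsilon,\delta}\mu'$ if $\mu(O)\le e^\epsilon\mu'(O)+\delta$ and $\mu'(O)\le e^\epsilon\mu(O)+\delta$ for all Borel sets $O$.

### 2.2 Definitions

**Definition 1** (Privacy wrapper). *The learner has an $(\epsilon,\delta,\Delta)$-wrapper if, for all size-$n$ datasets $\mathcal D,\mathcal D'$ differing in one record, there is a random pair $(u,u')$ in $\Theta^2$ with*
$$\mathrm{Law}(u)\approx_{\epsilon,\delta}\mathcal A(\mathcal D),\qquad \mathrm{Law}(u')\approx_{\epsilon,\delta}\mathcal A(\mathcal D'),\qquad \Pr[\mathrm{dist}(u,u')>\Delta]\le\delta .$$
*It has a quadratic $(\epsilon,\delta,\Delta)$-wrapper if the last condition is replaced by $\mathbb E\,\mathrm{dist}(u,u')^2\le\Delta^2$.*

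A stable certified unlearner for a permutation-invariant learner supplies such pairs. Train on the $n+1$ records of $\mathcal D$ and $\mathcal D'$ together, and let $u,u'$ result from deleting one or the other differing record. The certificate gives the first two conditions.

The $\mathcal W_p$ unlearning stability $\Delta$ of Anonymous (2027) gives the quadratic condition when $p\ge2$. By Markov's inequality, it gives the tail condition with radius $\Delta\delta^{-1/p}$, which is at most $e\Delta$ when $p\ge\ln(1/\delta)$. Private learners have wrappers with $\Delta=0$, and $\mathcal W_\infty$-stable learners have wrappers with $\epsilon=\delta=0$.

## 3 CONVERTING A PRIVACY WRAPPER TO A GUARANTEE FOR THE RELEASED MODEL

### 3.1 Euclidean Wrappers Give Exponential Tails

**Theorem 1** (Transfer theorem for wrappers). *Let $\Theta$ be Euclidean and let $\mathcal A$ have an $(\epsilon,\delta,\Delta)$-wrapper. With probability at least $1-\rho$,*
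$$|\mathrm{gen}|\ \lesssim\ \epsilon+\sqrt{\delta/\rho}+\sqrt{\Lambda/n}+L\Delta\,\Lambda\,m^3. \tag{1}$$

The logarithmic factor affects only the stability term. The linear dependence on $\epsilon$ and $L\Delta$ cannot be improved. To see this, take uniform data on $\{1,\dots,2n\}$ and the loss $\theta_z$ on $[0,1]^{2n}$. Releasing the indicator vector of $\mathcal D$ through randomized response gives an expected gap of magnitude $\Omega(\epsilon)$. Releasing $\Delta/2$ times that vector gives $\Omega(\Delta)$.

### 3.2 Bounding the Second Moment

The main step is a second-moment bound, which holds in greater generality.

**Theorem 2** (Second moment). *Let $\Theta$ be Euclidean and let $\mathcal A$ have a quadratic $(\epsilon,\delta,\Delta)$-wrapper. Let $F(\theta,z)$ be measurable, $L$-Lipschitz in $\theta$, and valued in the unit ball of a separable Hilbert space. Then*
$$\mathbb E\Big\|\mathbb E_zF(\theta,z)-\frac1n\sum_{i=1}^nF(\theta,z_i)\Big\|^2\ \lesssim\ m^3\big(\epsilon^2+\delta+L^2\Delta^2\big)+\frac1n .$$

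The proof follows the replacement loop of Section 1. Along this loop, the losses on records $i$ and $j$ trace a planar curve. Up to small errors, the mean squared gap equals the mean area that this curve sweeps per step. A large gap therefore forces the losses to move at linear speed when the loop is repeated (Lemma C.1).

The model could also move at linear speed along that loop. To prevent this, we insert occasional loops with fresh partner records at every time scale. They have random orientation, so they contribute no area to first order. Lemma C.2 shows that they make every Hilbert-valued function diffusive, on average over $i$ and $j$. The losses are Lipschitz functions of a Euclidean model, so they cannot move faster than it does. This bounds the gap.

Theorem 1 follows by tilting the law toward a large gap and applying the second-moment bound to the *gradient* of a smoothed gap.

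| Assumption | Geometry | Guarantee, omitting $\delta$ and logarithms | Source |
|---|---|---|---|
| Differential privacy | any | $\epsilon+n^{-1/2}$, released model | Bassily et al. (2016) |
| Stability with a shared seed | any | $L\Delta+n^{-1/2}$, released model | Feldman & Vondrák (2019) |
| Wrapper | Euclidean | $\epsilon+L\Delta$, signed mean | Anonymous (2027) |
| Wrapper | Euclidean | $\epsilon+L\Delta+n^{-1/2}$, released model | Theorem 1 |
| Wrapper | any | $\epsilon+\sqrt{L\Delta}+n^{-1/2}$, released model; tight | Theorem 3 |

Table 1: Generalization guarantees for losses in $[0,1]$.

## 4 FROM THE TAIL BOUND TO DATA REUSE AND EXCESS RISK

A first consequence is that a stable learner may reuse data on which a private analysis has already been run.

**Corollary 1** (Private selection followed by stable fitting). *Let $\mathcal M$ be $(\epsilon,\delta)$-differentially private. Let $\mathcal B$ satisfy $\|\mathcal B(y,\mathcal D)-\mathcal B(y,\mathcal D')\|_2\le\Delta$ for every $y$ and all neighboring datasets. Then $\theta=\mathcal B(\mathcal M(\mathcal D),\mathcal D)$ satisfies (1).*

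*Proof.* Draw $y\sim\mathcal M(\mathcal D)$, and set $u=\mathcal B(y,\mathcal D)$ and $u'=\mathcal B(y,\mathcal D')$. By post-processing, this pair satisfies Definition 1. ∎

Here $y$ may be the transcript of an adaptive search over features or hyperparameters. The usual route through max-information (Dwork et al., 2015b) adds about $\epsilon^2n$ to $\Lambda$ in the stability bound. For $L\Delta=n^{-1/2}$ and $\epsilon=n^{-1/3}$, that route gives $\tilde O(n^{-1/6})$, whereas Corollary 1 gives $O(n^{-1/3})$ at fixed confidence.

Theorem 1 also controls excess risk. Apply Hoeffding's inequality at a fixed model whose risk is within $1/n$ of $\inf R$. With probability $1-2\rho$, the excess population risk is then at most the empirical optimization error plus a constant times the right side of (1).

For a $\beta$-smooth loss, Theorem 2 with $F=\nabla\mathcal L/L$ gives
$$\mathbb E\|\nabla R(\theta)-\nabla R_{\mathcal D}(\theta)\|^2\lesssim m^3\big(L^2(\epsilon^2+\delta)+\beta^2\Delta^2\big)+L^2/n .$$
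A wrapper therefore transfers approximate stationarity from the sample to the population, without convexity.

## 5 WHEN PAIRWISE COUPLINGS GIVE LESS THAN A SHARED SEED

Neither the privacy theorem nor the shared-seed theorem depends on the metric. The theory of wrappers does.

**Theorem 3** (General metrics).

**(i)** *On any $\Theta$, an $(\epsilon,\delta,\Delta)$-wrapper gives, with probability at least $1-\rho$,*
$$|\mathrm{gen}|\lesssim\epsilon+\sqrt{\delta/\rho}+\sqrt{(L\Delta+1/n)\Lambda}.$$

**(ii)** *Let $\Delta\in(0,1]$, and give $\Theta=[-1,1]^{4n}$ the $\ell_\infty$ distance. There are an affine $1$-Lipschitz loss, a data distribution, a learner, and an exact unlearner that never moves the model by more than $\Delta/2$, such that $\mathbb E[\mathrm{gen}\mid\mathcal D]=0$ for every $\mathcal D$ and*
$$\Pr\Big[|\mathrm{gen}|\ge\tfrac1{60}\sqrt{\Delta\Lambda}-n^{-1/2}\Big]\ge\tfrac13e^{-\Lambda}\qquad\text{for all }1\le\Lambda\le1/\Delta .$$

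An *exact* unlearner reproduces the law of retraining. The learner in (ii) thus has a $(0,0,\Delta)$-wrapper, and no bound on the signed mean can detect its gap.

In Euclidean space one might hope to assemble the pairwise couplings into a shared seed. This is not possible without a large loss.

**Proposition 1** (No stable seed). *For all large $n$ and every $\Delta>0$, there is a Euclidean learner, with an exact unlearner that moves the model by at most $\Delta/2$, with the following property. For every representation $\mathcal A(\mathcal D)=a(\mathcal D,\omega)$ by a data-independent seed, and almost every $\omega$, some neighboring datasets satisfy*
$$\|a(\mathcal D,\omega)-a(\mathcal D',\omega)\|_2\ge\Delta\sqrt n/32 .$$

At $L\Delta=n^{-1/2}$, every seeded implementation of this learner has a vacuous argument-stability bound. Theorem 1 still gives $\tilde O(n^{-1/2})$.

## 6 CONCLUSION

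In Euclidean space, a stable certificate for single deletions gives the released model nearly the same guarantee as privacy and uniform stability. For general norms it gives a quadratically weaker one. Three points remain open: the necessary power of $\ln n$, whether $\sqrt{\delta/\rho}$ can be reduced to $\delta/\rho$, and the optimal Euclidean rate under $\mathcal W_p$ stability with $p<2$.

## A RELATED WORK AND IMPORTED TECHNIQUES

**(a) Uniform stability.** Bousquet & Elisseeff (2002) bound the second moment of the gap by $O(\gamma+1/n)$. Feldman & Vondrák (2018) improve this to $O(\gamma^2+1/n)$ and prove a tail of the form in Theorem 3(i). Following Feldman & Vondrák (2019), Bousquet et al. (2020) obtain $O(\gamma\Lambda\ln n+\sqrt{\Lambda/n})$. Dewasurendra (2026) treats the sharp tail.

Extensions to a single run of a randomized learner compare runs with a common seed (Elisseeff et al., 2005; Yuan & Li, 2023). When a stable seed exists, these results need no Euclidean structure and lose fewer logarithms than Theorem 1. We claim no improvement in that case.

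**(b) Wasserstein stability.** Raginsky et al. (2016), Farghly & Rebeschini (2021), Zhu et al. (2023), and Anonymous (2027) use pairwise couplings to bound the expected gap. Uniform-stability theorems also apply to the loss averaged over the learner's randomness. Theorem 3(ii) shows that this average does not control the released model. We know of no earlier single-run bound that is nearly linear in a Wasserstein stability parameter.

**(c) Privacy.** For $\Delta=0$, Theorem 1 recovers the transfer theorem for statistical queries (Dwork et al., 2015a; Bassily et al., 2016), with a weaker dependence on $\delta$. Max-information bounds (Dwork et al., 2015b; Lampert et al., 2026) do not apply directly to a wrapped learner, whose output may determine the whole dataset. Combining a shift with a divergence, as in Definition 1, also underlies the privacy analysis of Feldman et al. (2018).

**(d) Techniques.** Appendix B uses the standard paired sample (Steinke & Zakynthinou, 2020), and its weighted couplings follow the Hellinger–Kantorovich construction of Liero et al. (2018). The multiscale area estimate is in the spirit of Lyons (1998). Lemma C.2 is a nonreversible relative of Markov type (Ball, 1992) and of the variance bound of Kipnis & Varadhan (1986). Its nested construction resembles concatenated dynamical decoupling (Khodjasteh & Lidar, 2005).

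The tilting step is related to Chatterjee (2007) and to the monitor argument of Bassily et al. (2016). Proposition 1 uses a mod-two homology cover, as in Arzhantseva et al. (2012).

## B REDUCTION TO OPERATORS ON THE CUBE

Rescale the metric so that $L=1$, and let $\gamma$ be the rescaled radius, that is, the original $L\Delta$. Draw $2n$ independent records $z_j^\pm$ and uniform signs $s\in\{\pm1\}^n$. Train on $\mathcal D_s=(z_j^{s_j})_j$. For a family $f=(f_j)$ of functions on $\Theta$, put
$$G_f(s,\theta):=\frac1n\sum_js_jf_j(\theta).$$
With $f_j=\frac12\big(\mathcal L(\cdot,z_j^-)-\mathcal L(\cdot,z_j^+)\big)$,
$$\mathrm{gen}=2G_f+\big(R(\theta)-R_{\mathcal D_{-s}}(\theta)\big). \tag{2}$$
The sample $\mathcal D_{-s}$ is independent of $\theta$. By Hoeffding's inequality, the last term is $O(\sqrt{\Lambda/n})$ with probability $1-\rho/2$. The same decomposition holds for $F$ in Theorem 2, and the last term then has second moment at most $1/n$.

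It therefore suffices to bound $G_f$ for fixed values of the $2n$ records. Call $f$ *admissible* if each $f_j$ is a $1$-Lipschitz map into the unit ball of a common separable Hilbert space. Let $\nu$ be the law of $x=(s,\theta)$ on $\Omega=\{\pm1\}^n\times\Theta$. Write $s^j$ for $s$ with sign $j$ reversed.

**Lemma B.1** (Links). *For each $j$, there are a symmetric finite measure $\pi_j$ on $\Omega^2$ and a function $a_j:\Omega\to[e^{-\epsilon/2},e^{\epsilon/2}]$ such that:*

1. *$\pi_j$ is concentrated on pairs $x=(s,\theta)$, $y=(s^j,\theta')$;*
2. *the measure $a_j(x)^2\pi_j(dx,\Omega)$ is at most $\nu$ and has mass at least $1-7\delta$;*
3. *$\mathrm{dist}(\theta,\theta')\le\gamma$ holds $\pi_j$-almost everywhere for a wrapper, and $\int\mathrm{dist}^2\,d\pi_j\le\gamma^2$ for a quadratic wrapper.*

*Proof.* Fix an edge $\{s,s^j\}$. Let $\mu,\mu'$ be the two learner laws. Let $\pi$ be the law of the pair in Definition 1, with marginals $\kappa,\kappa'$. Put
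$$\tilde\mu=\mu\wedge e^\epsilon\kappa,\qquad\tilde\kappa=\kappa\wedge e^\epsilon\mu .$$
Both measures have mass at least $1-\delta$, and $a^2:=d\tilde\mu/d\tilde\kappa$ lies in $[e^{-\epsilon},e^\epsilon]$. Define the primed objects in the same way.

Multiply $\pi$ by $\frac{d\tilde\kappa}{d\kappa}(\theta)\frac{d\tilde\kappa'}{d\kappa'}(\theta')$. For a non-quadratic wrapper, also restrict it to $\mathrm{dist}\le\gamma$. The first marginal of the result is at most $\tilde\kappa$ and falls short of it by mass at most $2\delta$. After multiplication by $a^2$, it is at most $\mu$ and has mass at least $1-\delta-2e\delta\ge1-7\delta$. The second marginal behaves in the same way.

To obtain $\pi_j$, sum these measures over all edges in direction $j$, in both orientations, with weight $2^{-n}$. ∎

For a contraction $M$ on a real Hilbert space, define the *energy*
$$\mathcal E(M,f):=\langle f,(I-M)f\rangle .$$
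It is a nonnegative quadratic form in $f$, bounded by $2\|f\|^2$. It is affine in $M$ and unchanged when $M$ is replaced by $M^*$. Expanding the square gives
$$\|(I-M)f\|^2\le2\mathcal E(M,f). \tag{3}$$

Let $w$ be a probability density with respect to $\nu$, with $0<w\le W$. Suppose that, for all $j$ and $\pi_j$-almost all $(x,y)$,
$$|\ln w(x)-\ln w(y)|\le\zeta(x)\le1 .$$
For quadratic wrappers we use only $w=W=1$ and $\zeta=0$. Write $\mathbb E_w$ for expectation under $w\nu$, and set
$$H^2:=\epsilon^2+\gamma^2+W\delta+\mathbb E_w\zeta^2 .$$

On $L^2(w\nu)$, let $S_j$ be multiplication by $s_j$. With $b_j=a_j\sqrt w$, define $T_j$ by
$$\langle f,T_jg\rangle=\int f(x)g(y)\,b_j(x)b_j(y)\,\pi_j(dx,dy).$$
By Cauchy–Schwarz and Lemma B.1, $T_j$ is a self-adjoint contraction with a nonnegative kernel. Moreover,
$$T_jS_j=-S_jT_j,\qquad T_jS_i=S_iT_j\quad(i\ne j). \tag{4}$$
These operators act coordinatewise on Hilbert-valued functions. Put $\partial_j:=I-T_j$.

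**Lemma B.2** (Energy of one replacement). *If $\phi$ is a $1$-Lipschitz map from $\Theta$ to the unit sphere of a separable Hilbert space, then $\mathcal E(T_j,\phi)\lesssim H^2$.*

*Proof.* By the symmetry of $\pi_j$,
$$\mathcal E(T_j,\phi)=\Big(1-\int b_j(x)^2d\pi_j\Big)+\frac12\int\|b_j(x)\phi(\theta)-b_j(y)\phi(\theta')\|^2d\pi_j .$$
The first term is at most $7W\delta$. Since $|\ln(b_j(y)/b_j(x))|\le\epsilon+\zeta(x)/2\le3/2$, the last integrand is at most a constant times
$$b_j(x)^2\big(\mathrm{dist}(\theta,\theta')^2+\epsilon^2+\zeta(x)^2\big).$$
Now apply parts 2 and 3 of Lemma B.1. ∎

For $f$ valued in a unit ball, define the sphere-valued map $\hat f=\big(f/2,\sqrt{1-\|f\|^2/4}\big)$. The map $v\mapsto(v,\sqrt{1-\|v\|^2})$ is $2/\sqrt3$-Lipschitz on $\|v\|\le\frac12$, and each coordinate has nonnegative energy. Hence
$$\|\hat f(\theta)-\hat f(\theta')\|^2\le\tfrac13\|f(\theta)-f(\theta')\|^2,\qquad\mathcal E(M,f)\le4\mathcal E(M,\hat f). \tag{5}$$

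**Lemma B.3** (First moment). *On any $\Theta$, every real-valued admissible family satisfies $|\mathbb E_wG_f|\lesssim H$.*

*Proof.* By (4),
$$2\langle1,S_jf_j\rangle=\langle\partial_j1,S_jf_j\rangle+\langle1,S_j\partial_jf_j\rangle .$$
Both $\|\partial_j1\|$ and $\|\partial_jf_j\|$ are $O(H)$ by (3), (5), and Lemma B.2. Average over $j$. ∎

## C PROOF OF THE SECOND-MOMENT BOUND

### C.1 Nested Loops

Sections C.1–C.3 use only that the $S_j$ are commuting self-adjoint involutions, that the $T_j$ are self-adjoint contractions, and (4). Averages $\mathbb E_i,\mathbb E_j$ are over independent uniform indices in $\{1,\dots,n\}$. For a family of vectors, write $G_f=\mathbb E_jS_jf_j$.

Let $\Pi_\pm=\frac12(I\pm S_iS_j)$, and define one step around the $(i,j)$ square by
$$M_0(i,j):=T_i\Pi_++T_j\Pi_- .$$
For $i\ne j$, both $T_i$ and $T_j$ interchange the ranges of $\Pi_+$ and $\Pi_-$. For $i=j$, the operator is $T_i$. In either case $M_0(i,j)$ is a contraction with adjoint $M_0(j,i)$. Its symmetric part is $\frac12(T_i+T_j)$, and its skew part is
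$$N_0(i,j)=\tfrac12(T_i-T_j)S_iS_j=\tfrac12S_iS_j(\partial_i-\partial_j). \tag{6}$$

Put $\eta=1/(m+1)$, so that $(1-\eta)^m\ge1/e$. Define recursively
$$P_k(j)=\tfrac12\,\mathbb E_i\big[M_k(i,j)+M_k(j,i)\big],\qquad P_k=\mathbb E_jP_k(j),$$
$$Q_k(i,j)=(1-\eta)M_k(i,j)+\tfrac\eta3\big(P_k(i)+P_k(j)+P_k\big),$$
$$M_{k+1}(i,j)=\big(3I-2Q_k(i,j)\big)^{-1}=\tfrac13\sum_{r\ge0}\big(\tfrac23\big)^rQ_k(i,j)^r .$$
By induction, all these operators are contractions, $P_k(j)$ and $P_k$ are self-adjoint, and $M_k(i,j)^*=M_k(j,i)$. Let $N_k(i,j)$ be the skew part of $M_k(i,j)$. Finally, set
$$e_k(f):=\mathbb E_j\big[\mathcal E(P_k(j),f_j)+\mathcal E(P_k,f_j)\big].$$

### C.2 The Gap Is Controlled by Motion Along Loops

**Lemma C.1** (Area inequality). *For every family of vectors $f$ and every $0\le K\le m$,*
$$\|G_f\|^2\lesssim\frac1n\mathbb E_j\|f_j\|^2+2^{-K}\,\mathbb E_{i,j}\|f_i-f_j\|^2+\sum_{k=0}^K2^{-k}e_k(f).$$

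*Proof.* Define the mean area $\alpha_k=\mathbb E_{i,j}\langle f_i,N_k(i,j)f_j\rangle$, and abbreviate $e_k=e_k(f)$.

*The first scale.* For $i\ne j$, (4) and (6) give
$$2\langle f_i,N_0(i,j)f_j\rangle=\langle S_iT_if_i,S_jf_j\rangle+\langle S_if_i,S_jT_jf_j\rangle .$$
For $i=j$, the left side is zero and the right side is $2\langle f_j,T_jf_j\rangle$. Averaging yields
$$\alpha_0=\|G_f\|^2-\langle\mathbb E_jS_j\partial_jf_j,\,G_f\rangle-\tfrac1n\mathbb E_j\langle f_j,T_jf_j\rangle .$$
Since $P_0(j)=\frac12(T_j+\mathbb E_iT_i)$, (3) gives $\mathbb E_j\|\partial_jf_j\|^2\le4e_0$. Therefore
$$\|G_f\|^2\le2\alpha_0+4e_0+\tfrac2n\mathbb E_j\|f_j\|^2. \tag{7}$$

*Changing scale.* Fix $(i,j)$ and put $B=I-Q_k$. Then
$$M_{k+1}=(I+2B)^{-1}=I-2B+4BM_{k+1}B .$$
The skew part of $-2B$ is $2(1-\eta)N_k$. By (3), applied to $Q_k$ and $Q_k^*$,
$$|\langle f_i,BM_{k+1}Bf_j\rangle|\le\|B^*f_i\|\,\|Bf_j\|\le\mathcal E(Q_k,f_i)+\mathcal E(Q_k,f_j).$$
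The same bound holds with $f_i$ and $f_j$ exchanged.

The average $\mathbb E_i\,\mathcal E(Q_k(i,j),f_j)$ is a convex combination of $\mathcal E(P_k(j),f_j)$ and $\mathcal E(P_k,f_j)$. The corresponding statement holds for $f_i$. Hence
$$|\alpha_{k+1}-2(1-\eta)\alpha_k|\le8e_k. \tag{8}$$

*The last scale.* Skewness gives $\langle f_i,N_Kf_j\rangle=\langle f_i-f_j,N_Kf_j\rangle$. By (3), $\|N_Kf_j\|^2\le2\mathcal E(M_K,f_j)$. Thus
$$|\alpha_K|\le\tfrac12\mathbb E_{i,j}\|f_i-f_j\|^2+e_K .$$
Iterating (8) and using $(1-\eta)^m\ge1/e$ gives $|\alpha_0|\lesssim2^{-K}|\alpha_K|+\sum_{k<K}2^{-k}e_k$. Substitute this into (7). ∎

### C.3 A Single Vector Only Diffuses

The next lemma concerns one vector $\phi$, chosen before the loop indices. This is where a Euclidean model differs from a general family of losses.

**Lemma C.2** (Diffusion inequality). *Let $\|\phi\|=1$ and $h^2=\mathbb E_j\mathcal E(T_j,\phi)$. For $0\le K\le m$,*
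$$2^{-K}\mathcal E(P_K,\phi)\lesssim m^2h^2+\frac1{m^2n}.$$

*Proof.* Write $D=2^{-K}\mathcal E(P_K,\phi)$. For $K=0$ we have $D=h^2$, so let $K\ge1$.

*Step 1: a random sequence of loops.* Let $v_K$ be a uniform ordered pair of indices. Given $v_{k+1}=(a,b)$, choose $v_k$ as follows.

- With probability $1-\eta$, keep $(a,b)$.
- With probability $\eta/3$, pair $a$ with a fresh uniform index, in random order.
- With probability $\eta/3$, do the same with $b$.
- With probability $\eta/3$, draw a fresh uniform pair.

Each $v_k$ is uniform, and $\mathbb E[M_k(v_k)\mid v_{k+1}]=Q_k(v_{k+1})$. Let $\mathcal F_k=\sigma(v_K,\dots,v_k)$, and define
$$x_{K+1}=\phi,\qquad x_k=M_k(v_k)x_{k+1},\qquad d_k=x_{k+1}-x_k .$$
Then $x_k$ is $\mathcal F_k$-measurable and $\|x_k\|\le1$. For $k\ge1$, the definition of $M_k$ gives
$$d_k=2\big(I-Q_{k-1}(v_k)\big)x_k=2\,\mathbb E[d_{k-1}\mid\mathcal F_k]. \tag{9}$$

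*Step 2: energies at smaller scales.* Put
$$E_k=\mathbb E\langle x_{k+1},d_k\rangle=\mathbb E\,\mathcal E(M_k(v_k),x_{k+1})\ge0 .$$
Then $E_K=2^KD$. By (9), $E_k=\mathbb E\|d_k\|^2+2E_{k-1}$ for $k\ge1$. This identity and the triangle inequality give
$$E_k\le2^kD,\qquad\mathbb E\|x_1-x_{k+1}\|^2\le\Big(\sum_{r=1}^k\sqrt{2^rD}\Big)^2\lesssim2^kD\qquad(0\le k\le K). \tag{10}$$

*Step 3: reduction to a gap.* Write $v_0=(i,j)$. Iterating (9),
$$D=2^{-K}\mathbb E\langle\phi,d_K\rangle=\mathbb E\langle\phi,d_0\rangle
=\mathbb E\big\langle\phi,\tfrac12(\partial_i+\partial_j)x_1\big\rangle+\mathbb E\langle N_0(i,j)\phi,x_1\rangle .$$
The first term is at most $h\sqrt{E_0}\le h\sqrt D$, by Cauchy–Schwarz for a positive semidefinite form. By (6), the second term equals
$$\tfrac12\mathbb E\langle S_i\partial_i\phi,S_jx_1\rangle-\tfrac12\mathbb E\langle S_j\partial_j\phi,S_ix_1\rangle. \tag{11}$$
Define $f^i_j=\mathbb E[x_1\mid v_0=(i,j)]$. Since $v_0$ is uniform,
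$$|\mathbb E\langle S_i\partial_i\phi,S_jx_1\rangle|=|\mathbb E_i\langle S_i\partial_i\phi,G_{f^i}\rangle|\le\sqrt2\,h\,\big(\mathbb E_i\|G_{f^i}\|^2\big)^{1/2}. \tag{12}$$

*Step 4: the area inequality bounds this gap.* We have $\|f_j^i\|\le1$. By Jensen's inequality and (10),
$$\mathbb E_{i,j,j'}\|f^i_j-f^i_{j'}\|^2\le4\,\mathbb E\|x_1-\phi\|^2\lesssim2^KD .$$
In the same way,
$$\mathbb E_i\,e_k(f^i)\le\mathbb E\big[\mathcal E(P_k(j),x_1)+\mathcal E(P_k,x_1)\big]
\lesssim\mathbb E\big[\mathcal E(P_k(j),x_{k+1})+\mathcal E(P_k,x_{k+1})\big]+2^kD .$$
For $k=K$, the last expectation equals $2^{K+1}D$.

For $k<K$, condition on $\mathcal F_{k+1}$ and write $v_{k+1}=(a,b)$. The vector $x_{k+1}$ is then fixed. The conditional law of $j$ is a mixture of the point mass at $a$, the point mass at $b$, and the uniform law. Each of the two conditional energies is therefore at most
$$\mathcal E(P_k(a),x_{k+1})+\mathcal E(P_k(b),x_{k+1})+\mathcal E(P_k,x_{k+1})\le\tfrac3\eta\,\mathcal E(Q_k(a,b),x_{k+1}).$$
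The right side has expectation $3E_k/\eta$. So $\mathbb E_ie_k(f^i)\lesssim m2^kD$ for every $k\le K$, and Lemma C.1 gives
$$\mathbb E_i\|G_{f^i}\|^2\lesssim1/n+m^2D .$$

*Step 5: conclusion.* The second term of (11) obeys the same bound, with the roles of $i$ and $j$ exchanged. Together with (12), this gives
$$D\lesssim mh\sqrt D+h/\sqrt n .$$
Hence $D\lesssim m^2h^2+h/\sqrt n\lesssim m^2h^2+1/(m^2n)$. ∎

### C.4 Combining the Two Inequalities

**Proposition C.3.** *In the setting of Appendix B, suppose that $\Theta$ is Euclidean. Then every admissible family satisfies*
$$\mathbb E_w\|G_f\|^2\lesssim m^3H^2+1/n .$$

*Proof.* Let $\phi$ be the feature map of the Gaussian kernel, so that $\langle\phi(\theta),\phi(\theta')\rangle=e^{-r^2/2}$ with $r=\|\theta-\theta'\|$. It is sphere-valued, and
$$\tfrac13\min(r,2)^2\le\|\phi(\theta)-\phi(\theta')\|^2=2(1-e^{-r^2/2})\le r^2 .$$
By Lemma B.2, $h\lesssim H$. By (5), the unit vectors $\hat f_j(\theta),\hat f_j(\theta')$ are at least as close as $\phi(\theta),\phi(\theta')$. Thus
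$$\langle\hat f_j(\theta),\hat f_j(\theta')\rangle\ge\langle\phi(\theta),\phi(\theta')\rangle\qquad\text{for all }j,\theta,\theta' .$$

The projections $\Pi_\pm$ are multiplications by indicator functions. Hence every operator $M$ among the $P_k(j)$ and $P_k$ has a nonnegative kernel. Integrating the last inequality against that kernel gives
$$\mathcal E(M,f_j)\le4\mathcal E(M,\hat f_j)\le4\mathcal E(M,\phi).$$
It follows that $e_k(f)\le8\mathcal E(P_k,\phi)$. Lemma C.1 with $K=m$, followed by Lemma C.2, now yields
$$\mathbb E_w\|G_f\|^2\lesssim\frac1n+2^{-m}+(m+1)\Big(m^2H^2+\frac1{m^2n}\Big)\lesssim m^3H^2+\frac1n .\qquad∎$$

**Proof of Theorem 2.** Apply Proposition C.3 with $w=1$, and use the vector form of (2). ∎

## D PROOFS OF THE TAIL BOUNDS

In this appendix the wrapper is non-quadratic and the families are real-valued. We first record the tilting step.

Suppose that $\nu(G_f\ge t)>\rho$. For $\lambda>0$, define the density
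$$w=Z^{-1}\exp\big(\lambda\min(G_f,t)\big).$$
Its normalizing constant satisfies $Z>\rho e^{\lambda t}$, so we may take $W=1/\rho$. Nonnegativity of relative entropy gives $\ln Z\le\lambda\mathbb E_wG_f$. If $w$ admits a function $\zeta\le1$ as in Appendix B, Lemma B.3 then implies
$$t\le\Lambda/\lambda+\mathbb E_wG_f\lesssim\Lambda/\lambda+H. \tag{13}$$

**Proof of Theorem 3(i).** Along a link, $G_f$ changes by at most $\gamma+2/n$. We may assume that $(\gamma+2/n)\Lambda\le1$, since otherwise the claim is trivial. Take
$$\lambda=\sqrt{\Lambda/(\gamma+2/n)},\qquad\zeta=\sqrt{(\gamma+2/n)\Lambda}.$$
By (13), every $t$ with $\nu(G_f\ge t)>\rho$ satisfies $t\lesssim\epsilon+\sqrt{\delta/\rho}+\sqrt{(\gamma+1/n)\Lambda}$. Apply this to $\pm f$ with $\rho/4$ in place of $\rho$, and use (2). ∎

**Lemma D.1** (Smooth families). *Let $\Theta$ be Euclidean and $\gamma\le1$. Suppose that each $f_j:\mathbb R^d\to[-1,1]$ has a gradient that is bounded by $1$ and $1$-Lipschitz. With $\nu$-probability at least $1-\rho$,*
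$$G_f\lesssim\epsilon+\sqrt{\delta/\rho}+\sqrt{\Lambda/n}+\gamma\Lambda m^{3/2}.$$

*Proof.* We may assume that $\Lambda\le n$. Suppose that $\nu(G_f\ge t)>\rho$, and tilt with
$$\lambda=\min\Big\{\frac c{\gamma m^{3/2}},\ \frac{\sqrt{n\Lambda}}4\Big\},$$
where $c\le1/4$ is an absolute constant chosen below.

The gradient of $G_f$ in $\theta$ is $G_{\nabla f}$, and the family $\nabla f$ is admissible. By Taylor's inequality, linked pairs satisfy
$$|G_f(x)-G_f(y)|\le\gamma\|G_{\nabla f}(x)\|+\gamma^2+2/n .$$
Let $\zeta(x)$ be $\lambda$ times the right side. Then $\zeta\le1$. Proposition C.3, applied to $\nabla f$ under this same weight, gives an absolute constant $C$ with
$$\mathbb E_w\zeta^2\le3\lambda^2\gamma^2\,\mathbb E_w\|G_{\nabla f}\|^2+\gamma^2+\Lambda/n
\le3Cc^2\big(H^2+1/n\big)+\gamma^2+\Lambda/n .$$
Choose $c$ so that $3Cc^2\le\frac12$. Substitute into the definition of $H^2$ and absorb $H^2/2$ on the left. This gives
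$$H^2\lesssim\epsilon^2+\gamma^2+\delta/\rho+\Lambda/n .$$
Finally, $\Lambda/\lambda\lesssim\gamma\Lambda m^{3/2}+\sqrt{\Lambda/n}$, so (13) proves the claim. ∎

**Proof of Theorem 1.** We may assume that $\gamma\le1$. Extend each $f_j$ to a $1$-Lipschitz function from $\mathbb R^d$ to $[-1,1]$.

We use the regularization of Lasry & Lions (1986). For a $1$-Lipschitz function $f$ and $r>0$, the function
$$f^r(\theta)=\sup_v\inf_{v'}\Big\{f(v')+\frac{\|v-v'\|^2}{4r}-\frac{\|\theta-v\|^2}{2r}\Big\}$$
is $1$-Lipschitz, satisfies $f-r\le f^r\le f$, and has a $1/r$-Lipschitz gradient.

Put $r_k=2^{-k}$. Let $K\le m$ be the largest integer with $r_K\ge\max(\gamma,1/n)$. Set $g_{j,0}=f_j^{r_0}$, and $g_{j,k}=f_j^{r_k}-f_j^{r_{k-1}}$ for $1\le k\le K$. Then
$$\Big|f_j-\sum_{k=0}^Kg_{j,k}\Big|\le r_K\le2\gamma+2/n .$$
Each $g_{j,k}$ is bounded by $2r_k$, is $2$-Lipschitz, and has a $2/r_k$-Lipschitz gradient. In the variable $v=\theta/r_k$, the functions $g_{j,k}(r_kv)/(2r_k)$ therefore satisfy the hypotheses of Lemma D.1, with link radius $\gamma/r_k\le1$.

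Apply that lemma with both signs and failure probability $\rho_k=\rho/(8(k+1)^2)$. Write $\Lambda_k=\ln(1/\rho_k)\lesssim\Lambda\ln(k+2)$. With probability at least $1-\rho/2$,
$$|G_f|\lesssim\gamma+\frac1n+\sum_{k=0}^K\Big[r_k\Big(\epsilon+\sqrt{\delta/\rho_k}+\sqrt{\Lambda_k/n}\Big)+\gamma\Lambda_km^{3/2}\Big].$$
The terms containing $r_k$ sum to $O(\epsilon+\sqrt{\delta/\rho}+\sqrt{\Lambda/n})$. The remaining terms of the sum total $O(\gamma\Lambda m^{5/2}\ln(m+2))=O(\gamma\Lambda m^3)$. Equation (2) completes the proof. ∎

## E PROOFS OF THE IMPOSSIBILITY RESULTS

**Proof of Theorem 3(ii).** Let the data be uniform on $\{1,\dots,2n\}$. Index the coordinates of $\theta$ by $(z,1)$ and $(z,2)$, and put $\mathcal L(\theta,z)=(1+\theta_{z,2})/2$. Let $\sigma^2=\Delta/2$.

The learner draws $\xi\sim\mathcal N(0,\sigma^2)$ and independent angles $y_z\in[0,2\pi)$ with density
$$q(y)=\frac{1+\frac12\cos y}{2\pi}.$$
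It sets $v_z=y_z+\xi\mathbf 1\{z\in\mathcal D\}$ modulo $2\pi$, and releases $\theta_z=(\cos v_z,\sin v_z)$.

*Exact unlearning.* If the deleted value $z$ still occurs in the retained data, nothing changes. Otherwise, write $v=y_z+\xi$ modulo $2\pi$.

Given $v$, the density of $\xi$ is proportional to $e^{-\xi^2/(2\sigma^2)}q(v-\xi)$. Since $|(\ln q)'|\le1$, monotonicity of likelihood ratios places this law stochastically between $\mathcal N(-\sigma^2,\sigma^2)$ and $\mathcal N(\sigma^2,\sigma^2)$. The conditional quantile map therefore produces $\xi'\sim\mathcal N(0,\sigma^2)$, independent of $v$, with $|\xi'-\xi|\le\sigma^2$.

The density of $v$ is $(1+\frac12e^{-\sigma^2/2}\cos v)/(2\pi)$. Its distribution function differs from that of $q$ by at most $\sigma^2/(8\pi)$, and $q\ge1/(4\pi)$. A second quantile map produces $y_z'\sim q$, a function of $v$, with $|y_z'-v|\le\sigma^2/2$.

Run the learner on the retained data with $(\xi',y_z')$ in place of $(\xi,y_z)$. These variables have the required independent laws, and every released angle moves by at most $\sigma^2=\Delta/2$. The conditional law of the new model given the old one is the required unlearner.

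*The gap.* Let $n_z$ be the number of occurrences of $z$, and put $c_z=1/(2n)-n_z/n$. Then $\mathrm{gen}=\frac12\sum_zc_z\sin v_z$. Since $\mathbb E\sin y_z=0$ and $\mathbb E\cos y_z=\frac14$,
$$\mathbb E[\mathrm{gen}\mid\mathcal D,\xi]=\frac{\sin\xi}8\sum_{z:n_z>0}c_z,\qquad\sum_{z:n_z>0}c_z\le-\frac12 .$$
Averaging over $\xi$ gives $\mathbb E[\mathrm{gen}\mid\mathcal D]=0$.

The conditional variance is at most $\frac14\sum_zc_z^2$, which has expectation at most $1/(4n)$. By Chebyshev's inequality, for each $\xi$ we have
$$|\mathrm{gen}|\ge|\sin\xi|/16-n^{-1/2}$$
with probability at least $3/4$.

For $1\le\Lambda\le1/\Delta$, the event $\frac12\sigma\sqrt\Lambda\le|\xi|\le\sigma\sqrt\Lambda$ has probability at least $\sqrt{\Lambda/(2\pi)}\,e^{-\Lambda/2}\ge0.65e^{-\Lambda}$. On this event $|\xi|\le1/\sqrt2$, so $|\sin\xi|\ge0.9|\xi|$. Hence $|\sin\xi|/16\ge\sqrt{\Delta\Lambda}/60$. ∎

**Proof of Proposition 1.** Let $\mathcal Z=\{0,1,\dots,n\}$. Let $s(\mathcal D)\in\{0,1\}^n$ list the parities of the counts of the symbols $1,\dots,n$. For a set $J$ of edges of the cube $\{0,1\}^n$, let $\mathrm{odd}(J)$ be its set of vertices of odd degree. The learner releases $\frac\Delta2\mathbf 1_J$, where $J$ is uniform subject to
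$$\mathrm{odd}(J)=\{0\}\,\triangle\,\{s(\mathcal D)\}.$$
A deletion either fixes $s(\mathcal D)$ or moves it along one edge. Toggling that edge in $J$ is an exact unlearner with displacement $\Delta/2$.

Let $\mathcal D_s$ have $j$th record $js_j$. Adjacent vertices then give neighboring datasets. For almost every seed, the outputs on these datasets define edge sets $J(s)$ with the prescribed odd vertices. Put
$$A=\mathbb E_{s,j}|J(s)\triangle J(s^j)| .$$
It suffices to prove $A\ge n/250$, so assume that $A\le n$.

Let $J_0$ consist of the edges that lie in $J(s)$ for more than half of all $s$. Put $Y(s)=J(s)\triangle J_0$ and $q_e=\Pr_s[e\in Y(s)]\le\frac12$. The edge-isoperimetric inequality (Harper, 1964) states that a $\{0,1\}$-valued function $g$ on the cube with mean $q$ satisfies $\sum_j\Pr[g(s)\ne g(s^j)]\ge2q\log_2(1/q)$. Summing over edges gives
$$nA\ge2\sum_eq_e\log_2(1/q_e). \tag{14}$$

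In particular, $\mathbb E|Y(s)|\le n^2/2$. We have $\mathrm{odd}(Y(s))=\{s\}\triangle B$ for a fixed vertex set $B$, and hence $|B|\le n^2+1$. Whenever $s\notin B$, the graph $Y(s)$ contains a path from $s$ to $B$.

Call an edge *heavy* if $q_e>2^{-n/100}$. Heavy edges have at most $n^22^{n/100}$ endpoints. A uniform $s$ lies within distance $n/4$ of a given vertex with probability at most $e^{-n/8}$. With probability $1-o(1)$, it is therefore farther than $n/4$ from $B$ and from all those endpoints.

On this event, $Y(s)$ contains at least $\lfloor n/4\rfloor$ edges that are not heavy. For large $n$, the sum of $q_e$ over non-heavy edges is thus at least $n/5$. Inequality (14) gives $nA\ge2\cdot\frac n5\cdot\frac n{100}$, that is, $A\ge n/250$. ∎
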